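# The Price of Search-Agnostic Surrogates in Offline Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An offline optimizer fits a surrogate to past experiments and passes it to a search procedure. Because the data leave the oracle undetermined on most designs, the surrogate must be conditioned before it is searched. Sharpness regularization was introduced so that this could be done once, independently of the search. We determine, up to logarithmic factors, the worst-case cost of that independence. The price of a surrogate is the largest ratio, over all search regions, between its regret and the minimax regret of a method that knows the region. On $N$ designs, with no restriction on the model family, the optimal price is exactly $N$ for deterministic surrogates and $\widetilde\Theta(\sqrt N)$ for randomized ones. Against deterministic search-aware methods, the price of randomized surrogates falls to between $\Omega(\log N)$ and $O(\log N\log\log N)$. The price is exponential in the design dimension already for the perturbation neighborhood of one ReLU neuron whose parameter gradient vanishes everywhere.

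## 1 Introduction

Many design problems require maximizing an expensive objective using only a fixed record of earlier evaluations. The usual pipeline learns a surrogate and then returns the design it scores highest in some search region, such as a feasible set, a trust region or a pool of generated candidates. Learning a neural oracle accurately on every design can require exponentially many samples [3, 7], so the second stage typically acts under substantial uncertainty.

One response is to condition the surrogate for a particular search. Conservative objective models, for example, lower the predictions at designs reached by gradient ascent [17]. Dao et al. [6] argue for conditioning that is independent of both the model and the search. They suppose that the oracle lies in a perturbation neighborhood of the surrogate's parameters, and their regularizer, IGNITE, limits how much the mean prediction varies over that neighborhood. Their analysis concerns this variation and gives no guarantee on the design returned.

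This leaves open the question behind their proposal: can one surrogate, built without knowing the search, do nearly as well on every region as the best method tailored to that region? We answer it for arbitrary conditioning methods and model families. The contributions are as follows.

**1.** We show that the optimal price of a deterministic surrogate on $N$ designs is exactly $N$ (Theorem 1).

**2.** We show that the optimal price of a randomized surrogate is $\widetilde\Theta(\min\{k,\sqrt N\})$ against search-aware methods that randomize over $k$ designs (Theorem 2). This is the main result. Its proof rests on an inequality that bounds worst-case sharpness by average sharpness at most designs, for any family of functions.

**3.** We construct an ensemble of $O(\log N)$ surrogates that competes with deterministic search-aware methods on all regions at once, including regions chosen after inspecting the ensemble (Theorem 3).

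**4.** We prove an exponential lower bound in the perturbation model of [6], using a single neuron. It allows exponentially many samples, surrogates and submitted candidates (Theorem 4).

## 2 Problem Definition and Related Works

Section 2.1 defines the price of a surrogate, and Section 2.2 reviews the closest earlier results.

### 2.1 Problem Definition

Let $\mathcal X$ be a set of $N\ge2$ designs. What is known after seeing the offline data is described by a nonempty compact set $\mathcal G\subset\mathbb R^{\mathcal X}$ of *plausible oracles*. In [6] this is the neighborhood

$$\mathcal G_\rho(\omega)\triangleq\{g(\cdot\,;\omega+\delta):\|\delta\|_2\le\rho\}.$$

It may instead be the set of models that interpolate the data, or a confidence set for noisy data.

A *search region* is a nonempty set $A\subseteq\mathcal X$. The regret of $x\in A$ under the oracle $g$ is

$$c_g(x,A)\triangleq\max_{y\in A}g(y)-g(x).$$

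The best guarantee available to a method that knows $A$ and randomizes over at most $k$ designs is

$$\mathrm{OPT}_k(A)\triangleq\min_{\pi}\ \max_{g\in\mathcal G}\ \mathbb E_{x\sim\pi}\,c_g(x,A),\tag{1}$$

where $\pi$ ranges over distributions on $A$ with at most $k$ atoms. Thus $\mathrm{OPT}_1$ is the optimum among deterministic methods, and $\mathrm{OPT}\triangleq\mathrm{OPT}_N$ is the optimum among all methods.

A *search-agnostic surrogate* is a possibly random function on $\mathcal X$ built without knowledge of $A$. It need not belong to the model family. The search returns its maximizer $\hat x_A$ over $A$, with ties broken by an order independent of $A$. We therefore identify a surrogate with a possibly random linear order $\succ$, in which $\hat x_A$ is the top element of $A$.

This definition covers every regularizer that does not use $A$, as well as lower confidence bounds and the mean or minimum of an ensemble. By adding Gumbel noise, it also covers softmax sampling.

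The *price* $P_k(N)$ is the least $P$ such that every $\mathcal G$ on $N$ designs admits a search-agnostic surrogate with

$$\mathbb E\,c_g(\hat x_A,A)\le P\cdot\mathrm{OPT}_k(A)\qquad\text{for all }g\in\mathcal G\text{ and all }A.\tag{2}$$

We write $P_k^{\det}(N)$ when the surrogate must be deterministic. The notation $\widetilde\Theta$ hides powers of $\log N$.

### 2.2 Related Works

Recent theory for offline optimization studies learnability and ranking losses [13, 15]. For Gaussian multi-armed problems, optimistic, greedy and pessimistic index rules are all minimax optimal [19]. Here we ask for one rule that competes on every region, for an arbitrary plausible set.

Chernoff [5] observed that minimax-regret choices depend on the available alternatives, so they cannot in general come from one ranking. Eq. (2) measures the size of this failure. Robust optimization supplies two special cases. The midpoint loses a factor $2$ under interval uncertainty [11], and the average of finitely many scenarios loses at most the number of scenarios [1]. Theorem 1 is an elementary extension of these arguments.

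Two combinatorial results are closest to Theorem 2. Seymour [16] bounded the integrality gap of feedback arc set between $\Omega(\log N)$ and $O(\log N\log\log N)$. In our terms, this concerns two-element regions at a single scale. Our case $k=1$ adapts his region-growing argument, charged to the current diameter as in [2, 8], and uses the standard high-girth obstruction. Jia et al. [10] obtained $\widetilde\Theta(\sqrt N)$ for universal set cover, and our finite-field lower bound is in the spirit of theirs.

To our knowledge, the upper bound against *randomized* competitors is new, as is Lemma 6, on which it rests. That lemma combines an optimality condition of Kiefer–Wolfowitz type [12] with a pointwise inequality of the form used by Hajłasz [9].

## 3 Surrogate Conditioning with Random Discounts

This section constructs the surrogate. We merge designs on which all members of $\mathcal G$ agree and list them consecutively in every order. This changes no regret and can only decrease $N$, so we assume that $\mathcal G$ separates designs. Set

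$$\beta\triangleq4\ln(2N)\,\ln\log_2(2N),\qquad \tau\triangleq\sqrt{2N(1+\ln N)\log_2N}.$$

### 3.1 Pairwise Sharpness

A search compares designs, so we measure sharpness on pairs:

$$R(x,y)\triangleq\max_{g\in\mathcal G}\big(g(y)-g(x)\big)_+.$$

This is the most that can be lost by choosing $x$ over $y$, and it need not be symmetric. For an order $\succ$ and $r\ge0$, define the *overtaking loss*

$$\ell(x,r)\triangleq\max\{R(y,x):\ y\succeq x,\ R(x,y)\le r\}.$$

Suppose $x$ attains $r=\mathrm{OPT}_1(A)$, so that $r=\max_{y\in A}R(x,y)$. Then $\hat x_A\succeq x$ and $R(x,\hat x_A)\le r$, which gives

$$\max_{g\in\mathcal G}c_g(\hat x_A,A)\le r+R(\hat x_A,x)\le r+\ell(x,r).\tag{3}$$

A randomized competitor can do much better than $\mathrm{OPT}_1$ by spreading its choice over designs that never fail together. To detect this, we also use the *average sharpness* under a distribution $\nu$ on $\mathcal G$:

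$$\bar R(x,y)\triangleq\mathbb E_{g\sim\nu}|g(x)-g(y)|.$$

Lemma 6 (Appendix C) provides one $\nu$, and scores $b_g(x)\ge0$ continuous in $g$, such that every $g\in\mathcal G$ satisfies

$$|g(x)-g(y)|\le\bar R(x,y)\big(b_g(x)+b_g(y)\big)\ \ \text{for all }x,y,\qquad\sum_xb_g(x)\le\tau^2.\tag{4}$$

The score $b_g(x)$ measures how anomalous $g$ is at $x$. Its average over designs is only $O(\log^2N)$.

### 3.2 Algorithm

An *elimination order* for $\mathcal G$ is built recursively, much as in Tversky's elimination by aspects [18]. If every member of $\mathcal G$ is constant on the current block $Y$, order $Y$ arbitrarily. Otherwise, choose $g\in\mathcal G$ with the largest range on $Y$ and a threshold $\theta$ strictly inside that range. Place $\{x\in Y:g(x)>\theta\}$ above the rest of $Y$, and recurse on both parts.

Let $J$ be the finite set of pairs $(x,r)$ with $r=R(x,y)>0$ for some $y$. Let $\mu_{\mathcal G}$ be a distribution on elimination orders minimizing $\max_{(x,r)\in J}\mathbb E\,\ell(x,r)/r$. It is the solution of a finite linear program.

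A draw from $\mu_{\mathcal G}$ competes with deterministic methods. To compete with all methods, we first discount the plausible oracles at random.

> **Algorithm 1.** Input: the plausible set $\mathcal G$.
> 1. Compute the scores $b_g$ of Eq. (4).
> 2. Form $I\subseteq\mathcal X$ by including each design independently with probability $1/\tau$.
> 3. Set $s_g=1+\tau^{-1}\sum_{v\in I}b_g(v)$ and $\mathcal G_I=\{g/s_g:g\in\mathcal G\}$.
> 4. Return an order drawn from $\mu_{\mathcal G_I}$.

## 4 Theoretical Analysis

We begin with deterministic surrogates.

**Theorem 1.** *For all $k$, $N-1\le P_k^{\det}(N)\le N$, and $P_N^{\det}(N)=N$.*

*More generally, suppose $\bar g$ and $\kappa\ge1$ are such that every $g\in\mathcal G$ has some $g'\in\operatorname{conv}\mathcal G$ with $\bar g=\frac1\kappa g+(1-\frac1\kappa)g'$. Then the surrogate $\bar g$ satisfies Eq. (2) with $P=\kappa$ and $k=N$.*

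The proof is in Appendix A. Randomization improves on this substantially.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all sufficiently large $N$ and all $1\le k\le N$,*

$$c\,\max\big\{\log N,\ \min\{k,\sqrt N\}\big\}\ \le\ P_k(N)\ \le\ (1+\beta)\min\{k,\,25\tau\}.$$

*The upper bound holds for every $N\ge2$. In particular,*

$$c\sqrt N\le P_N(N)\le O\big(\sqrt N\log^2N\log\log N\big),\qquad c\log N\le P_1(N)\le O(\log N\log\log N).$$

**Proof Sketch.** The upper bound has three steps.

**1.** Show that $\mu_{\mathcal G}$ satisfies $\mathbb E\,\ell(x,r)\le\beta r$ for all $x$ and $r$ (Appendix B). By Eq. (3), this handles deterministic competitors.

**2.** Obtain Eq. (4) from a saddle point of a weighted geometric mean of the values $\bar R(x,y)$ (Appendix C).

**3.** Show that discounting turns a randomized competitor into a deterministic one. If its distribution has a heavy atom, use that atom. Otherwise, $I$ is likely to contain one of its typical designs. Each oracle under which that design fails is anomalous there, and has been discounted accordingly.

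Appendix D completes the third step and proves the lower bounds.

In Theorem 2 the region is fixed independently of the surrogate's random choices. A search such as gradient ascent violates this, since the designs it visits depend on the surrogate. For $k=1$, a small ensemble removes the restriction.

**Theorem 3.** *Let $\alpha\in(0,1)$, and draw $M\ge8\ln(N^2/\alpha)$ orders independently from $\mu_{\mathcal G}$. With probability at least $1-\alpha$, the following holds for every region $A$ simultaneously: more than half of the $M$ maximizers satisfy*

$$\max_{g\in\mathcal G}c_g(\hat x_A,A)\le(1+4\beta)\,\mathrm{OPT}_1(A).$$

The proof is in Appendix E. The bound applies to both the best and the median candidate, two statistics commonly reported in this field.

**Remark.** On binary sequences of length $d$, the price against deterministic search-aware methods is at least $2^d-1$ for deterministic surrogates, and $O(d\log d)$ for randomized ones.

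The upper bounds also extend to continuous spaces. Partition the space into $N$ cells on which each plausible oracle varies by at most $\epsilon$, and rank one representative per cell. Each regret changes by at most $2\epsilon$, so Eq. (2) holds with the additive term $2(P+1)\epsilon$.

## 5 A One-Neuron Case Study

We now specialize to $\mathcal G_\rho(\omega)$. Under the first-order approximation used in [6], this set is symmetric about $g(\cdot\,;\omega)$, and Theorem 1 applies with $\kappa=2$.

A similar bound holds for an $L$-layer ReLU network if, at each design, the activation pattern is constant throughout the neighborhood. The output is then affine in each layer's parameters. Averaging over the $2^L$ layerwise sign flips of $\delta$ recovers $g(\cdot\,;\omega)$, so $\kappa=2^L$.

One neuron that can switch on is enough to make the price exponential. Let $\mathcal X=\{-1,1\}^d$ and

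$$g(x;a,w,b)=a\,(w^\top x+b)_+,\qquad\omega=\big(-2,\ 0,\ -\tfrac12\sqrt{d+1}\big),\qquad\mathcal G=\mathcal G_1(\omega).$$

**Theorem 4.** *Let $d$ be sufficiently large and $K=\lfloor e^{d/200}\rfloor$. Consider any randomized procedure that evaluates the oracle at up to $K$ designs and then outputs $K$ surrogates, without knowing the region. There are an oracle $g\in\mathcal G$ and a region $A$ such that:*

1. *With probability at least $1-3/K$, each of the $K$ highest-ranked designs in $A$, under each surrogate, has regret at least $\sqrt d/6$.*
2. *$\mathrm{OPT}(A)\le30\sqrt{d+1}/K$.*

*Moreover, $\nabla_\omega g(x;\omega)=0$ for every $x$, and for uniform $x$ the generalized surrogate sharpness of [6] satisfies*

$$\max_{\|\delta\|\le1}\big|\mathbb E\,g(x;\omega+\delta)-\mathbb E\,g(x;\omega)\big|\le30\sqrt{d+1}/K.$$

The proof is in Appendix F. In this example the neighborhood contains the oracle and its sharpness is exponentially small, so the premises of [6] hold. A search-aware method achieves exponentially small expected regret with one candidate and no data. Search-agnostic conditioning fails even if the oracle itself picks the best of $K^2$ candidates.

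## 6 Conclusion

How much is lost by conditioning a surrogate independently of the search depends on the competitor. Against methods that commit to one design, a randomized surrogate loses only a nearly logarithmic factor, for every model family. Against methods that diversify within the search region, the worst-case loss is $\sqrt N$ up to logarithms, and no regularizer that ignores the region can avoid it.

## References

[1] H. Aissi, C. Bazgan, D. Vanderpooten. Min–max and min–max regret versions of combinatorial optimization problems: a survey. *European J. Oper. Res.*, 2009.

[2] Y. Bartal. On approximating arbitrary metrics by tree metrics. *STOC*, 1998.

[3] J. Berner, P. Grohs, F. Voigtlaender. Learning ReLU networks to high uniform accuracy is intractable. *ICLR*, 2023.

[4] T. Bonnesen, W. Fenchel. *Theorie der konvexen Körper*. Springer, 1934.

[5] H. Chernoff. Rational selection of decision functions. *Econometrica*, 1954.

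[6] M. C. Dao, P. L. Nguyen, T. N. Truong, T. N. Hoang. Incorporating surrogate gradient norm to improve offline optimization techniques. *NeurIPS*, 2024. arXiv:2503.04242.

[7] K. Dong, T. Ma. Toward $L_\infty$-recovery of nonlinear functions: a polynomial sample complexity bound for Gaussian random fields. arXiv:2305.00322, 2023.

[8] G. Even, J. Naor, S. Rao, B. Schieber. Divide-and-conquer approximation algorithms via spreading metrics. *J. ACM*, 2000.

[9] P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Analysis*, 1996.

[10] L. Jia, G. Lin, G. Noubir, R. Rajaraman, R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. *STOC*, 2005.

[11] A. Kasperski, P. Zieliński. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Inform. Process. Lett.*, 2006.

[12] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

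[13] S.-H. Lyu et al. On the learnability of offline model-based optimization: a ranking perspective. arXiv:2603.04000, 2026.

[14] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[15] C. Qian, C.-G. Wang, R.-X. Tan, K. Xue. Rethinking learnability in offline data-driven optimization. arXiv:2609.01493, 2026.

[16] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 1995.

[17] B. Trabucco, A. Kumar, X. Geng, S. Levine. Conservative objective models for effective offline model-based optimization. *ICML*, 2021.

[18] A. Tversky. Elimination by aspects: a theory of choice. *Psychological Review*, 1972.

[19] C. Xiao et al. On the optimality of batch policy optimization algorithms. *ICML*, 2021.

# Proofs of Theoretical Results

## A Proof of Theorem 1

**Part I. Upper bound.** Let $\pi$ attain $r=\mathrm{OPT}(A)$, and let $\hat x_A$ maximize $\bar g$ over $A$. Define the affine functional

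$$\phi(g)=r+\mathbb E_\pi g-g(\hat x_A).$$

For $g\in\mathcal G$ we have $r+\mathbb E_\pi g\ge\max_Ag$, so $\phi(g)\ge c_g(\hat x_A,A)\ge0$. Hence $\phi\ge0$ on $\operatorname{conv}\mathcal G$. Also $\phi(\bar g)\le r$, by the choice of $\hat x_A$. The decomposition of $\bar g$ now gives

$$c_g(\hat x_A,A)\le\phi(g)\le\kappa\,\phi(\bar g)\le\kappa r.$$

For arbitrary $\mathcal G$, subtract from each oracle its mean over $\mathcal X$. This preserves regrets and gives $\operatorname{conv}\mathcal G$ dimension $m\le N-1$. The case $m=0$ is trivial. For $m\ge1$, the Minkowski–Radon theorem [4] states that an $m$-dimensional convex body with centroid $\bar g$ contains $\bar g-(g-\bar g)/m$ whenever it contains $g$. We can therefore take $\kappa=m+1\le N$. Since $\mathrm{OPT}\le\mathrm{OPT}_k$, the bound holds for every $k$.

**Part II. Lower bound.** Let $\mathcal X=\mathbb Z_N$, with oracles $g_j(x)=(x-j)\bmod N\in\{0,\dots,N-1\}$. Given an order, let $y$ be its top design and take $A=\{y-1,y\}$.

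The difference $g_j(y)-g_j(y-1)$ equals $1$ for $j\ne y$ and $-(N-1)$ for $j=y$. So the surrogate has regret $N-1$ under $g_y$. Choosing $y-1$ shows that $\mathrm{OPT}_1(A)\le1$. Choosing $y$ with probability $1/N$ shows that $\mathrm{OPT}(A)\le(N-1)/N$. ∎

## B Upper-Bounding the Overtaking Loss

**Lemma 5.** *An order drawn from $\mu_{\mathcal G}$ satisfies $\mathbb E\,\ell(x,r)\le\beta r$ for all $x\in\mathcal X$ and $r\ge0$. Consequently, for every $A$,*

$$\mathbb E\max_{g\in\mathcal G}c_g(\hat x_A,A)\le(1+\beta)\,\mathrm{OPT}_1(A).\tag{5}$$

**Proof.** If $R(x,y)=0$, then $g(y)\le g(x)$ for all $g$, so no split places $y$ above $x$. Within a final block, $R$ vanishes. Thus every elimination order has $\ell(x,0)=0$.

Lowering $r$ to the largest value $R(x,y)$ not exceeding it leaves $\ell(x,r)$ unchanged. It therefore suffices to treat the pairs $j=(x_j,r_j)\in J$. By the minimax theorem, we need only find, for each probability vector $q$ on $J$, an elimination order with $\sum_jq_j\ell(x_j,r_j)/r_j\le\beta$.

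Let $H(p)=-p\ln p-(1-p)\ln(1-p)$ and $\Lambda=2\ln\log_2(2N)$. Then

$$\int_{1/(2N)}^{1-1/(2N)}\frac{dp}{H(p)}\le2\int_{1/(2N)}^{1/2}\frac{dp}{p\ln(1/p)}=\Lambda.\tag{6}$$

Consider a nonempty block $Y$ and a set $J'\subseteq J$ with $x_j\in Y$ for all $j\in J'$. Define its mass as $V=|Y|/N+q(J')\in[1/N,2]$. We show by induction on $|Y|$ that some elimination order of $Y$ satisfies

$$\sum_{j\in J'}\frac{q_j}{r_j}\,\ell_Y(x_j,r_j)\le\Lambda V\ln(NV),\tag{7}$$

where $\ell_Y$ is the overtaking loss within $Y$. Taking $Y=\mathcal X$ and $J'=J$ gives $V=2$, and hence the bound $\beta$.

Let $\Delta=\max_{x,y\in Y}R(x,y)$. If $\Delta=0$, Eq. (7) is immediate. Otherwise, choose $g\in\mathcal G$ with range $\Delta$ on $Y$. For $\min_Yg<\theta<\max_Yg$, set

$$F(\theta)=\frac{|\{x\in Y:g(x)\le\theta\}|}{N}+\sum_{j\in J'}q_j\min\Big\{1,\frac{(\theta-g(x_j))_+}{r_j}\Big\},\qquad p(\theta)=\frac{F(\theta)}V.$$

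The function $F$ is nondecreasing and piecewise affine, with finitely many breakpoints, and $1/N\le F\le V-1/N$. Hence $p$ takes values in $[1/(2N),1-1/(2N)]$, and Eq. (6) gives $\int p'(\theta)/H(p(\theta))\,d\theta\le\Lambda$. The interval has length $\Delta$, so there is a threshold $\theta$, different from all values $g(x)$ and $g(x_j)+r_j$, with

$$\Delta F'(\theta)\le\Lambda VH(p(\theta)).\tag{8}$$

Split $Y$ at $\theta$ into an upper part $Y_+$ and a lower part $Y_-$. The pairs in $J'$ fall into three classes.

- $J_+$ contains those with $g(x_j)>\theta$. Every design of $Y$ above $x_j$ lies in $Y_+$, so $\ell_Y=\ell_{Y_+}$.
- $J_-$ contains those with $g(x_j)+r_j<\theta$. Every $y\in Y$ with $R(x_j,y)\le r_j$ lies in $Y_-$, so $\ell_Y=\ell_{Y_-}$.
- $J_0$ contains the rest. Here $\ell_Y\le\Delta$, and $\sum_{j\in J_0}q_j/r_j=F'(\theta)$.

The subproblems $(Y_-,J_-)$ and $(Y_+,J_+)$ have masses at most $pV$ and $(1-p)V$, respectively. The function $t\ln(Nt)$ increases for $t\ge1/N$. By induction and Eq. (8), the left side of Eq. (7) is therefore at most

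$$\Lambda\big[VH(p)+pV\ln(NpV)+(1-p)V\ln(N(1-p)V)\big]=\Lambda V\ln(NV).$$

This proves Eq. (7). Eq. (5) then follows from Eq. (3). ∎

## C Upper-Bounding Worst-Case Sharpness with Average Sharpness

**Lemma 6.** *If $\mathcal G$ is compact and separates designs, there are a finitely supported distribution $\nu$ on $\mathcal G$ and nonnegative scores $b_g(x)$, continuous in $g$, that satisfy Eq. (4).*

**Proof.** Let $\mathcal U$ be the convex hull of the arrays $(|g(x)-g(y)|)_{x\ne y}$ for $g\in\mathcal G$. It is compact. By separation and averaging, it contains a strictly positive array.

Let $\mathcal W$ be the convex hull of the arrays $(1/\operatorname{rank}_x(y))_{x\ne y}$, where each $\operatorname{rank}_x$ is any bijection from $\mathcal X\setminus\{x\}$ to $\{1,\dots,N-1\}$. Every $w\in\mathcal W$ has entries at least $1/N$ and the same total,

$$W=N\sum_{j=1}^{N-1}\frac1j\le N(1+\ln N).$$

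On $\mathcal U\times\mathcal W$, consider

$$\Phi(u,w)=\prod_{x\ne y}u(x,y)^{w(x,y)/W}.$$

This function is continuous, concave in $u$ and convex in $w$. It therefore has a saddle point $(\bar R,w)$, maximizing in the first argument and minimizing in the second. Its value is positive, so all entries of $\bar R$ are positive. As a point of $\mathcal U$, the array $\bar R$ is the average sharpness of a finitely supported $\nu$. In particular, it is a metric. Write $\mathcal B(x,t)$ for its closed balls.

*Optimality in $u$.* Define

$$a_g(x)=\sum_{y\ne x}w(x,y)\frac{|g(x)-g(y)|}{\bar R(x,y)}.$$

The derivative of $\ln\Phi(\cdot,w)$ at $\bar R$, in the direction of the array of $g$, is nonpositive. This says that

$$\sum_xa_g(x)\le W\qquad\text{for every }g\in\mathcal G.\tag{9}$$

*Optimality in $w$.* The array $w$ minimizes the linear function $\sum w(x,y)\ln\bar R(x,y)$ over $\mathcal W$, so it is a mixture of minimizing rank arrays. In each of these, $\operatorname{rank}_x$ sorts designs by increasing distance from $x$, since otherwise a swap would lower the sum. Hence $w(x,y)\ge1/|\mathcal B(x,t)|$ for all $y\in\mathcal B(x,t)\setminus\{x\}$. It follows that

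$$\sum_{y\in\mathcal B(x,t)}|g(x)-g(y)|\le t\,|\mathcal B(x,t)|\,a_g(x).\tag{10}$$

*From balls to pairs.* Fix $x\ne y$, let $t=\bar R(x,y)$, and set $C_i=\mathcal B(x,it)\cap\mathcal B(y,it)$. Then $|C_1|\ge2$, and $C_{i+1}$ contains both $\mathcal B(x,it)$ and $\mathcal B(y,it)$.

Some integer $1\le i\le\log_2N$ has $|C_{i+1}|\le2|C_i|$, since otherwise these sets would grow beyond $N$ elements. For this $i$, Eq. (10) gives

$$|g(x)-g(y)|\le\frac1{|C_i|}\sum_{z\in C_i}\big(|g(x)-g(z)|+|g(y)-g(z)|\big)\le2it\,\big(a_g(x)+a_g(y)\big).$$

Set $b_g=2(\log_2N)\,a_g$, which is continuous in $g$. The last display and Eq. (9) give the two parts of Eq. (4). ∎

## D Proof of Theorem 2

**Part I. Upper bound.** Regrets are nonnegative. So if a distribution $\pi$ on $A$ has worst-case regret $r$, then

$$\mathrm{OPT}_1(A)\le r/\max_x\pi(x).\tag{11}$$

In particular, $\mathrm{OPT}_1\le k\,\mathrm{OPT}_k$, and Lemma 5 gives $P_k(N)\le(1+\beta)k$.

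It remains to show that Algorithm 1 has expected regret at most $25\tau(1+\beta)\,\mathrm{OPT}(A)$. Fix $g$ and $A$, and abbreviate $c_h(x)=c_h(x,A)$. Let

$$Z=\min_{x\in A}\max_{h\in\mathcal G}\frac{c_h(x)}{s_h}$$

be the deterministic optimum for the compact set $\mathcal G_I$. Applying Lemma 5 to $\mathcal G_I$, conditionally on $I$, gives

$$\mathbb E\,c_g(\hat x_A)\le(1+\beta)\,\mathbb E[s_gZ].\tag{12}$$

Since $s_h\ge1$, we have $Z\le\mathrm{OPT}_1(A)$. By Eq. (4), we also have $\mathbb E s_g\le2$.

Let $\pi$ attain $r=\mathrm{OPT}(A)$. If $r=0$, Eq. (11) gives $Z=0$. If $\pi$ has an atom of mass at least $1/(2\tau)$, Eq. (11) gives $\mathbb E[s_gZ]\le4\tau r$. We may thus assume that $r>0$ and that every atom has mass below $1/(2\tau)$.

Define

$$\bar c(x)=\mathbb E_{h\sim\nu}c_h(x),\qquad S=\{x\in A:\bar c(x)\le4r\}.$$

The set $S$ does not depend on $I$. Since $\mathbb E_\pi\bar c\le r$, Markov's inequality gives $\pi(S)\ge3/4$. For $u,v\in S$, averaging the inequality $|h(u)-h(v)|\le c_h(u)+c_h(v)$ over $\nu$ gives $\bar R(u,v)\le8r$.

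Now take any $h\in\mathcal G$. By Markov's inequality again, $\{u\in S:c_h(u)\le4r\}$ has $\pi$-mass at least $1/2$, and so has at least $\tau$ elements. Because $\sum_xb_h(x)\le\tau^2$, one of these elements $u$ satisfies $b_h(u)\le\tau$. For every $v\in S$, Eq. (4) then yields

$$c_h(v)\le c_h(u)+|h(u)-h(v)|\le4r+8r\big(\tau+b_h(v)\big)\le12\tau r\Big(1+\frac{b_h(v)}\tau\Big).$$

If $v\in I\cap S$, the right side is at most $12\tau r\,s_h$ for every $h$. Hence $Z\le12\tau r$ whenever $I$ meets $S$.

The event $I\cap S=\emptyset$ has probability at most $e^{-|S|/\tau}$. Conditionally on it, $s_g$ still has mean at most $2$, by independence of the inclusions. Moreover, Eq. (11) and $\pi(S)\ge3/4$ give $Z\le\frac43|S|r$. Combining the two cases and using $te^{-t}\le1/e$,

$$\mathbb E[s_gZ]\le24\tau r+\tfrac83|S|\,e^{-|S|/\tau}r\le25\tau r.$$

Substituting into Eq. (12) proves the upper bound.

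For each lower bound, we give a distribution over pairs $(g,A)$ on which every fixed order has large average regret. The same average then bounds every random order.

**Part II. The lower bound $\min\{k,\sqrt N\}$.** For $k\le2$ this follows from Part III, so let $k\ge3$. Choose a prime $p$ with $\sqrt N/2\le p\le\sqrt N$, and put $j=\min\{k,p\}\ge3$. Identify $p^2$ of the designs with $\mathbb F_p^2$; the others will belong to no region. The plausible oracles are $g_L=-\mathbf 1_L$, where $L$ ranges over the lines $\{(t,at+b):t\in\mathbb F_p\}$.

Fix $T\subseteq\mathbb F_p$ of size $j$. Draw $L$ uniformly and, independently, $S=\{(t,t^2+z):t\in T\}$ with $z$ uniform in $\mathbb F_p$. Take $g=g_L$ and $A=L\cup S$. Every line meets $S$ in at most two points, so the uniform distribution on $S$ gives $\mathrm{OPT}_k(A)\le2/j$. It also follows that $\max_Ag=0$.

Fix an order. Let $Q$ consist of its top $\lfloor p/2\rfloor$ points in the plane, and put $\eta=|Q|/p\in[1/3,1/2]$. The line $L$ contains a given point with probability $1/p$, and two given points with probability at most $1/p^2$. The set $S$ contains a given point with probability at most $1/p$. Therefore

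$$\Pr[L\cap Q\ne\emptyset]\ge\eta-\eta^2/2\ge\tfrac14,\qquad\Pr[S\cap Q=\emptyset]\ge\tfrac12.$$

When both events occur, $\hat x_A\in L$ and the regret is $1$. By independence, the average regret is at least $1/8$. Thus $P_k(N)\ge j/16$.

**Part III. The lower bound $\log N$.** For large $N$, there is a graph on $N$ vertices with exactly $50N$ edges and no cycle shorter than $\gamma=\lfloor\frac12\log_{202}N\rfloor$. Indeed, the random graph with edge probability $202/N$ has at least $100N$ edges with high probability, and its expected number of shorter cycles is at most $202^\gamma\le\sqrt N$. Delete one edge from each such cycle, then discard surplus edges.

Two orientations with the same out-degrees differ on a union of directed cycles. An acyclic orientation is therefore determined by its out-degrees, and there are at most $\prod_v(1+\deg v)\le101^N$ acyclic orientations.

By Hoeffding's inequality, a random orientation differs from a given one on fewer than a quarter of the edges with probability at most $e^{-50N/8}$. Since $101e^{-50/8}<1$, we can fix an orientation such that every order has $y\succ x$ for at least a quarter of the arcs $x\to y$.

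Let the plausible oracles be $g_v(x)=\min\{\operatorname{dist}(v,x),\gamma\}$, using directed distance. Draw an arc $x\to y$ uniformly, and take $A=\{x,y\}$ and $g=g_y$. Every oracle satisfies $g_v(y)\le g_v(x)+1$, so $\mathrm{OPT}_k(A)\le1$.

A directed path from $y$ to $x$ would close a cycle, so $g_y(x)-g_y(y)\ge\gamma-1$. The regret is thus at least $\gamma-1$ whenever $y\succ x$. Hence $P_k(N)\ge(\gamma-1)/4$. ∎

## E Proof of Theorem 3

Fix $(x,r)\in J$. By Lemma 5 and Markov's inequality, each order has $\ell(x,r)>4\beta r$ with probability at most $1/4$. By Hoeffding's inequality, this happens for at least half of the orders with probability at most $e^{-M/8}$.

Since $|J|\le N^2$, with probability at least $1-\alpha$ this occurs for no pair in $J$. For any $A$, the pair $(x,r)$ in Eq. (3) either belongs to $J$ or has $r=0$. In the latter case $\ell(x,r)=0$ for every elimination order. Eq. (3) completes the proof. ∎

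## F Proof of Theorem 4

**Part I. A safe distribution.** Write $\tilde x=(x,1)$. Every $g\in\mathcal G$ has the form

$$g(x)=a\big(u^\top\tilde x-\tfrac12\sqrt{d+1}\big)_+,\qquad a\in[-3,-1],\quad\|u\|\le1.$$

In particular, $-\frac32\sqrt{d+1}\le g\le0$.

By Hoeffding's inequality, a given design has inner product above $d/6$ with at most an $e^{-d/72}$ fraction of the cube. Greedy selection therefore gives $K$ designs with pairwise inner products at most $d/6$. Multiply all of them coordinatewise by one uniform sign vector, and call the result $S$. Inner products are preserved, and each point of $S$ is uniform on the cube.

For $d\ge24$, distinct $x,y\in S$ satisfy $\tilde x^\top\tilde y\le(d+1)/5$. If $g\in\mathcal G$ is nonzero at $j$ points $x_1,\dots,x_j$ of $S$, then

$$\frac{j^2(d+1)}4\le\Big\|\sum_i\tilde x_i\Big\|^2\le(d+1)\Big(j+\frac{j^2}5\Big),$$

so $j\le20$. Consequently, for $K>20$, every $A\supseteq S$ has $\max_Ag=0$ and $\mathrm{OPT}(A)\le30\sqrt{d+1}/K$.

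Averaging over $S$ also gives $|\mathbb E\,g(x)|\le30\sqrt{d+1}/K$ for uniform $x$. The pre-activation at $\omega$ is strictly negative, so both $g(x;\omega)$ and its parameter gradient vanish. This proves the two sharpness claims.

**Part II. Every candidate fails.** Draw $v$ uniformly from the cube, independently of $S$, and define

$$g_v(x)=-2\Big(\frac{v^\top x}{\sqrt d}-\tfrac12\sqrt{d+1}\Big)_+\in\mathcal G.$$

Let $T_v$ be the Hamming ball of radius $d/5$ about $v$, and take $A=T_v\cup S$. On $T_v$ we have $v^\top x\ge3d/5$. For large $d$, every design in $T_v$ therefore has regret at least $\sqrt d/6$.

Fix the procedure's random seed, and run it with every evaluation answered by zero. This fixes at most $K$ evaluated designs and $K$ orders. For a fixed $x$, we have $\Pr[g_v(x)\ne0]\le e^{-d/8}$. So the run on $g_v$ produces these same orders except with probability $Ke^{-d/8}$.

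From the top of each order, take $K$ consecutive blocks of $\lceil2^d/K^4\rceil$ designs each. There are $K^2$ blocks in total, each of density between $K^{-4}$ and $2K^{-4}$. The probability that $S$ meets some block is at most $K\cdot K^2\cdot2K^{-4}=2/K$.

For one block $Q$, let $f(v)$ be the Hamming distance from $v$ to $Q$, and let $m=\mathbb Ef$. The bounded-differences inequality [14] states that a function on the cube that changes by at most $1$ in each coordinate has each one-sided deviation of size $t$ with probability at most $e^{-2t^2/d}$. Hence

$$\Pr[f=0]\cdot\Pr[f\ge d/5]\le\exp\Big(-\frac{2m^2+2(d/5-m)_+^2}d\Big)\le e^{-d/25}\le K^{-8}.$$

Since $\Pr[f=0]\ge K^{-4}$, the ball $T_v$ misses $Q$ with probability at most $K^{-4}$. It misses some block with probability at most $K^{-2}$.

For large $d$, the three failure probabilities sum to at most $3/K$. Outside these events, the top $K$ blocks of each order contain at least $K$ points of $T_v$ and no point of $S$. The top $K$ designs of $A$ under each order thus lie in $T_v$. Averaging over the seed and then fixing $(v,S)$ completes the proof. ∎

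## G Limitation

The bounds in Theorem 2 differ by logarithmic factors, and by only $O(\log\log N)$ at $k=1$. The construction works on the whole design space, so it establishes what is achievable but is not efficient when that space is exponentially large. The benchmark is minimax regret over a given plausible set, and noise enters only through the choice of that set. Finally, the lower bounds concern worst-case regions and oracles, so they do not contradict the empirical gains reported in [6].
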